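\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{A short proof of the Zhao--Sang eigenvalue bounds\\ for diagonally scaled $M$-matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhao and Sang gave upper bounds for the spectral radius of $B\circ A^{-1}$, where $B$ is nonnegative
and $A$ is a nonsingular $M$-matrix, and deduced lower bounds for the minimum eigenvalue of $A$.
We give a short proof that quotes no eigenvalue inclusion theorem and no estimate for the entries of
$A^{-1}$. It covers every nonsingular $M$-matrix, provided that the parameters in the bounds are computed
from a strictly diagonally dominant matrix $X^{-1}AX$ with $X$ positive diagonal, as in the original
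proof. Under a condition weaker than diagonal dominance, they may be computed from $A$ itself.
A $3\times3$ example shows that the bounds can fail if $A$ is neither scaled nor restricted.

\noindent\textbf{MSC:} 15A18; 15A42; 15B48

\noindent\textbf{Keywords:} $M$-matrix; Hadamard product; spectral radius; minimum eigenvalue;
supersolution
\end{abstract}

\section{Introduction}

Let $n\geq2$ and $N=\{1,\ldots,n\}$. Inequalities between real matrices or vectors are meant entrywise,
$e$ is a vector of ones, and $\rho(\cdot)$ is the spectral radius.

We write $M_n$ for the class of nonsingular $M$-matrices of order $n$. Its members are the invertible
real matrices $A=[a_{ij}]$ with $a_{ij}\leq0$ for $i\neq j$ and $A^{-1}=[\alpha_{ij}]\geq0$. Since
$1=(AA^{-1})_{ii}\leq a_{ii}\alpha_{ii}$, both $a_{ii}$ and $\alpha_{ii}$ are positive. The minimum
eigenvalue of $A$ is $\tau(A)=1/\rho(A^{-1})$ (see \cite{Berman}). The Hadamard product of $B=[b_{ij}]$
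and $A^{-1}$ is $B\circ A^{-1}=[b_{ij}\alpha_{ij}]$.

The bounds studied here involve the following parameters of $A\in M_n$, taken from \cite{ZS16,ZS17}.
For $j\neq i$ and $t=1,2,\ldots$, put
\begin{align*}
r_i&=\max_{j\neq i}\frac{|a_{ji}|}{a_{jj}-\sum_{k\neq j,i}|a_{jk}|},&
m_{ji}&=\frac{|a_{ji}|+\sum_{k\neq j,i}|a_{jk}|r_i}{a_{jj}},\\
h_i&=\max_{j\neq i}\frac{|a_{ji}|}{a_{jj}m_{ji}-\sum_{k\neq j,i}|a_{jk}|m_{ki}},&
u^{(0)}_{ji}&=\frac{|a_{ji}|+\sum_{k\neq j,i}|a_{jk}|m_{ki}h_i}{a_{jj}},\\
&&p^{(t)}_{ji}&=\frac{|a_{ji}|+\sum_{k\neq j,i}|a_{jk}|u^{(t-1)}_{ki}}{a_{jj}},\\
h^{(t)}_i&=\max_{j\neq i}\frac{|a_{ji}|}{a_{jj}p^{(t)}_{ji}-\sum_{k\neq j,i}|a_{jk}|p^{(t)}_{ki}},&
u^{(t)}_{ji}&=\frac{|a_{ji}|+\sum_{k\neq j,i}|a_{jk}|p^{(t)}_{ki}h^{(t)}_i}{a_{jj}}.
\end{align*}
A quotient $0/0$ is read as $0$.

Let $d=\max_j\sum_{k\neq j}|a_{jk}|/a_{jj}$. The matrix $A$ is diagonally dominant if $d\leq1$, and
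strictly so if $d<1$. We shall need only the following condition on the denominators in $r_i$:
\begin{equation}\tag{D}\label{D}
a_{jj}-\sum_{k\neq j,i}|a_{jk}|\geq0\quad\text{for all } j\neq i,
\quad\text{with strict inequality when } a_{ji}\neq0.
\end{equation}
Diagonal dominance implies \eqref{D}, since it makes the left side at least $|a_{ji}|$. Every $A\in M_n$
can be scaled to satisfy \eqref{D}. Indeed, $X=\operatorname{diag}(A^{-1}e)$ has a positive diagonal and
$X^{-1}AXe=X^{-1}e>0$, so $X^{-1}AX$ is strictly diagonally dominant.

In 1996, Shivakumar \emph{et al.} \cite{Shi} bounded $\tau(A)$ by row sums of $A$ and of $A^{-1}$, for
weakly chained diagonally dominant $A\in M_n$. In 2010, Tian and Huang \cite{Tian} showed that every
$A\in M_n$, with Jacobi iteration matrix $J_A$, satisfies
\[
\tau(A)\geq\frac{1}{[1+(n-1)\rho(J_A)]\max_{i}\alpha_{ii}}.
\]
In 2013, Li \emph{et al.} \cite{Li} sharpened this to
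\[
\tau(A)\geq\frac{2}{\max_{i\neq j}\big\{\alpha_{ii}+\alpha_{jj}+
[(\alpha_{ii}-\alpha_{jj})^2+4(n-1)^2\alpha_{ii}\alpha_{jj}\rho(J_A)^2]^{1/2}\big\}}.
\]
Wang and Sun \cite{Wang} and Zhao and Sang \cite{ZS16} then considered bounds of the same shape, with
$\rho(J_A)$ replaced by maxima of the $u^{(0)}_{ij}$ and of the $p^{(t)}_{ij}$, respectively.

In 2017, Zhao and Sang \cite[Theorem 1]{ZS17} stated that, for $A\in M_n$, $B\geq0$ and $t=1,2,\ldots$,
\begin{equation}\label{main}
\begin{split}
\rho(B\circ A^{-1})
&\leq\max_{i\neq j}\frac12\Big\{b_{ii}\alpha_{ii}+b_{jj}\alpha_{jj}
+\Big[(b_{ii}\alpha_{ii}-b_{jj}\alpha_{jj})^2
+4\alpha_{ii}\alpha_{jj}\sum_{k\neq i}b_{ki}p^{(t)}_{ki}\sum_{k\neq j}b_{kj}p^{(t)}_{kj}\Big]^{1/2}\Big\}\\
&\leq\max_{i\in N}\Big(b_{ii}+\sum_{k\neq i}b_{ki}p^{(t)}_{ki}\Big)\alpha_{ii}.
\end{split}
\end{equation}
This is the theorem on which their lower bounds for $\tau(A)$ rest.

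The statement needs one clarification. The proof in \cite{ZS17} first replaces $A$ by a strictly
diagonally dominant matrix $X^{-1}AX$, and this changes the numbers $p^{(t)}_{ki}$. What it establishes is
therefore \eqref{main} with the parameters of the scaled matrix. We prove this for every $A\in M_n$ and
every such $X$, and more generally whenever $X^{-1}AX$ satisfies \eqref{D}. With the parameters of an
arbitrary unscaled $A\in M_n$, \eqref{main} is false (Example \ref{ex1}).

The proof in \cite{ZS17}, the only one we know, quotes the estimate
$\alpha_{ji}\leq p^{(t)}_{ji}\alpha_{ii}$ from \cite{ZS16} and applies Brauer's theorem on ovals of Cassini.
It then obtains the second inequality of \eqref{main} by a separate computation with square roots. Our
proof uses two observations. First, the seven formulas above consist of just two operations, and each
preserves one linear inequality $Cv\geq c$. This gives the estimate for all $t$ at once. Second, the two
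bounds in \eqref{main} come from the spectral radius and the row sums of the same $2\times2$ matrices.

The tools are classical. Comparison with supersolutions, as in Lemmas \ref{lem1} and \ref{lem2}, is the
method of Collatz \cite{Collatz}, and estimates of $\alpha_{ji}/\alpha_{ii}$ go back to Ostrowski
\cite{Ostrowski}. The use of the two largest entries of an eigenvector is taken from Brauer \cite{Brauer};
see also \cite{BG} for nonnegative matrices. The second inequality of \eqref{main} reflects the known
inclusion of the ovals of Cassini in the union of the Ger\v{s}gorin disks (see \cite{Varga}).

\section{Some lemmas}

Two lemmas suffice. The first is a textbook fact \cite{Berman}, proved here for completeness.

\begin{lem}\label{lem1}
Let $C$ be a principal submatrix of $A\in M_n$. If $Cz\geq0$, then $z\geq0$.
\end{lem}

\begin{proof}
Extend $z$ by zeros to a vector in $\mathbb{R}^n$, and put $w_j=\min\{z_j,0\}$. Recall that the
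off-diagonal entries of $A$ are nonpositive. If $z_j<0$, then $w_j=z_j$ and $w\leq z$ give
$(Aw)_j\geq(Az)_j=(Cz)_j\geq0$. If $z_j\geq0$, then $w_j=0$ and $w\leq0$ give $(Aw)_j\geq0$. Hence
$w=A^{-1}(Aw)\geq0$, that is, $z\geq0$.
\end{proof}

\begin{lem}\label{lem2}
If $A\in M_n$ satisfies \eqref{D}, then its parameters are well defined, and for $j\neq i$ and
$t=1,2,\ldots$,
\[
\alpha_{ji}\leq p^{(t)}_{ji}\alpha_{ii},\qquad 0\leq p^{(t+1)}_{ji}\leq p^{(t)}_{ji}\leq r_i.
\]
\end{lem}

\begin{proof}
Fix $i$ and index vectors by $j\in N\setminus\{i\}$. Let $C$ be $A$ without its $i$th row and column, let
$c_j=|a_{ji}|$, and set
\[
F(v)_j=\frac{c_j+\sum_{k\neq j,i}|a_{jk}|v_k}{a_{jj}},\qquad h(v)=\max_{j\neq i}\frac{c_j}{(Cv)_j}.
\]
Then $r_i=h(e)$, and the vectors $m=[m_{ji}]$, $u^{(t)}=[u^{(t)}_{ji}]$, $p^{(t)}=[p^{(t)}_{ji}]$ are
\begin{equation}\label{rec}
m=F(h(e)e),\quad u^{(0)}=F(h(m)m),\quad p^{(t)}=F(u^{(t-1)}),\quad u^{(t)}=F(h(p^{(t)})p^{(t)}).
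\end{equation}
Consider the set of supersolutions $S=\{v:Cv\geq c\}=\{v:F(v)\leq v\}$. Its members are nonnegative by
Lemma \ref{lem1}.

(a) If $v\in S$, then $F(v)\leq v$. As $F$ preserves order, $F(F(v))\leq F(v)$, so $F(v)\in S$.

(b) If $v\in S$, or if $v=e$ (by \eqref{D}), then $(Cv)_j\geq0$, strictly when $c_j>0$. So $h(v)$ is
defined and $h(v)Cv\geq c$, that is, $h(v)v\in S$. For $v\in S$ we also have $h(v)\leq1$, so $h(v)v\leq v$.

By (a) and (b), the recursion \eqref{rec} starts from $r_ie\in S$, stays in $S$ and never increases an
entry. Finally, the $i$th column of $AA^{-1}=I$ shows that $a=[\alpha_{ji}]_{j\neq i}$ satisfies
$Ca=\alpha_{ii}c$. Thus
\[
C(\alpha_{ii}p^{(t)}-a)=\alpha_{ii}(Cp^{(t)}-c)\geq0,
\]
and Lemma \ref{lem1} gives $a\leq\alpha_{ii}p^{(t)}$.
\end{proof}

\section{Main results}

We begin with the bound for the Hadamard product.

\begin{thm}\label{th1}
Let $A\in M_n$, $A^{-1}=[\alpha_{ij}]$ and $B=[b_{ij}]\geq0$. Let $X$ be any positive diagonal matrix such
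that $X^{-1}AX$ satisfies \eqref{D}, and compute the $p^{(t)}_{ki}$ from $X^{-1}AX$. Then both
inequalities in \eqref{main} hold for $t=1,2,\ldots$. Such an $X$ always exists, and $X=I$ is allowed
when $A$ satisfies \eqref{D}.
\end{thm}

\begin{proof}
The existence of $X$ was shown in Section 1. Replacing $A$ by $X^{-1}AX\in M_n$ keeps each $\alpha_{ii}$
and replaces $B\circ A^{-1}$ by the similar matrix $X^{-1}(B\circ A^{-1})X$. Since the $p^{(t)}_{ki}$ are
by hypothesis those of $X^{-1}AX$, we may take $X=I$. Put $\mu=\rho(B\circ A^{-1})$ and
\[
\beta_i=b_{ii}\alpha_{ii},\qquad s_i=\alpha_{ii}\sum_{k\neq i}b_{ki}p^{(t)}_{ki},\qquad
K_{ij}=\begin{bmatrix}\beta_i&s_i\\ s_j&\beta_j\end{bmatrix}\geq0.
\]
As $\rho(K_{ij})=\frac12\{\beta_i+\beta_j+[(\beta_i-\beta_j)^2+4s_is_j]^{1/2}\}$, the claim \eqref{main} reads
\[
\mu\leq\max_{i\neq j}\rho(K_{ij})\leq\max_{i\in N}(\beta_i+s_i).
\]
The second inequality holds because $\rho(K_{ij})$ is at most the larger row sum of $K_{ij}$.

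For the first, let $y$ be a left eigenvector of $B\circ A^{-1}$ for an eigenvalue of modulus $\mu$. Choose
$i\neq j$ with $|y_i|\geq|y_j|\geq|y_k|$ for all other $k$. Lemma \ref{lem2} gives
$\sum_{k\neq l}b_{kl}\alpha_{kl}\leq s_l$ for every $l$, so the $i$th and $j$th eigenvalue equations yield
\[
\mu|y_i|\leq\beta_i|y_i|+s_i|y_j|,\qquad \mu|y_j|\leq s_j|y_i|+\beta_j|y_j|.
\]
Thus $\mu z\leq K_{ij}z$ for the nonzero vector $z=[\,|y_i|,|y_j|\,]^T\geq0$. If $\mu>\rho(K_{ij})$, then
iteration gives $z\leq(K_{ij}/\mu)^qz\to0$ as $q\to\infty$, which is impossible.
\end{proof}

The lower bounds of \cite[Theorems 2--4]{ZS17} follow, with the same choice of parameters.

\begin{thm}\label{th2}
Let $A$, $X$ and $p^{(t)}_{ki}$ be as in Theorem \ref{th1}, and put
\begin{align*}
\Gamma_t&=\frac{2}{\max_{i\neq j}\Big\{\alpha_{ii}+\alpha_{jj}+\Big[(\alpha_{ii}-\alpha_{jj})^2
+4\alpha_{ii}\alpha_{jj}\sum_{k\neq i}p^{(t)}_{ki}\sum_{k\neq j}p^{(t)}_{kj}\Big]^{1/2}\Big\}},\\
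\Omega_t&=\frac{1}{\max_{i\in N}\big(1+\sum_{k\neq i}p^{(t)}_{ki}\big)\alpha_{ii}}.
\end{align*}
Then $\tau(A)\geq\Gamma_t\geq\Omega_t$, and both sequences are nondecreasing and convergent.
\end{thm}

\begin{proof}
Take $B=ee^T$ in Theorem \ref{th1} and pass to reciprocals. By Lemma \ref{lem2}, the $p^{(t)}_{ki}$ are
nonnegative and nonincreasing in $t$. So both sequences are nondecreasing, and $\tau(A)$ bounds them above.
\end{proof}

\begin{rmk}
Let $A\in M_n$ be strictly diagonally dominant and $X=I$. Then $p^{(t)}_{ji}\leq r_i<1$, so
$\phi^{(t)}_i=(a_{ii}-\sum_{j\neq i}|a_{ij}|p^{(t)}_{ji})^{-1}$ is positive and nonincreasing in $t$.
By Lemma \ref{lem2},
\[
1=a_{ii}\alpha_{ii}-\sum_{j\neq i}|a_{ij}|\alpha_{ji}\geq\alpha_{ii}/\phi^{(t)}_i.
\]
Since $\rho(K_{ij})$ is nondecreasing in each entry of $K_{ij}$, Theorem \ref{th2} remains true with every
$\alpha_{ii}$ replaced by $\phi^{(t)}_i$. These bounds use only the entries of $A$. The second is
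\cite[Theorem 6]{ZS17}. The first implies \cite[Theorem 5]{ZS17}, in which
$|\phi^{(t)}_i-\phi^{(t)}_j|$ is replaced by $\max\{\phi^{(t)}_i,\phi^{(t)}_j\}-\min\{\ell_i,\ell_j\}$ with
$\ell_i=(a_{ii}-\sum_{k\neq i}a_{ik}a_{ki}/a_{kk})^{-1}$. This number is no smaller, because
$p^{(t)}_{ki}\geq|a_{ki}|/a_{kk}$ gives $\ell_i\leq\phi^{(t)}_i$.
\end{rmk}

The recursion \eqref{rec} also identifies the limit of the parameters. The next result is not needed for
the theorems above.

\begin{thm}\label{th3}
If $A\in M_n$ satisfies \eqref{D}, then its parameters satisfy $p^{(t)}_{ji}\to\alpha_{ji}/\alpha_{ii}$
as $t\to\infty$. If $A$ is strictly diagonally dominant, then
$0\leq p^{(t)}_{ji}-\alpha_{ji}/\alpha_{ii}\leq d^{\,2t+1}$.
\end{thm}

\begin{proof}
Use the notation of the proof of Lemma \ref{lem2}, and put $x=a/\alpha_{ii}$. By Lemma \ref{lem1}, $C$ is
invertible, so $x$ is the only fixed point of $F$. By (a) and (b),
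$0\leq p^{(t+1)}\leq F(p^{(t)})\leq p^{(t)}$. Hence $p^{(t)}$ converges to a fixed point of $F$, which is $x$.

The same two facts give $0\leq x\leq p^{(t)}\leq F^{2t+1}(r_ie)\leq r_ie$. If $d<1$, then $r_i<1$, and $F$
has Lipschitz constant at most $d$ in the maximum norm. The estimate follows.
\end{proof}

\section{Numerical examples}

The examples illustrate the roles of \eqref{D} and of the scaling.

\begin{example}\label{ex1}
Take
\[
A=\begin{bmatrix}3&-4&-4\\-1&4&0\\-1&0&4\end{bmatrix},\qquad
A^{-1}=\frac14\begin{bmatrix}4&4&4\\1&2&1\\1&1&2\end{bmatrix}.
\]
Then $A\in M_3$, and its eigenvalues are $4$ and $(7\pm\sqrt{33})/2$. Condition \eqref{D} fails in the
first row. Compute the parameters from $A$ nevertheless. For $i=1$ we get $p^{(1)}_{21}=p^{(1)}_{31}=1/4$.
For $i=3$, listing the entries in the order $j=1,2$, we get
\[
r_3=\max\{-4,0\}=0,\quad m=(\tfrac43,0),\quad h_3=1,\quad u^{(0)}=(\tfrac43,\tfrac13),\quad
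p^{(1)}=(\tfrac{16}9,\tfrac13).
\]
The case $i=2$ is symmetric, and no denominator vanishes. With $B=ee^T$, the numbers $\beta_i+s_i$ are
$3/2$, $14/9$, $14/9$, and $\rho(K_{23})=14/9$. Therefore
\[
\Gamma_1=\Omega_1=\frac9{14}\approx0.6429>0.6277\approx\frac{7-\sqrt{33}}2=\tau(A).
\]
So Theorems 1--3 of \cite{ZS17} do not hold for all $A\in M_n$ if the parameters are taken from the
unscaled matrix.
\end{example}

\begin{example}\label{ex2}
For the same $A$, take $X=\operatorname{diag}(A^{-1}e)=\operatorname{diag}(3,1,1)$, so that
\[
X^{-1}AX=\begin{bmatrix}3&-4/3&-4/3\\-3&4&0\\-3&0&4\end{bmatrix}.
\]
For every $t$ we now have $p^{(t)}=(\frac34,\frac34)$ for $i=1$ and $p^{(t)}=(\frac23,\frac12)$ for $i=2,3$.
Theorem \ref{th2} gives the valid bounds $\Gamma_t=4/(3+\sqrt{15})\approx0.5820$ and $\Omega_t=0.4$.
\end{example}

\begin{rmk}
The matrix in Example 1 of \cite{ZS17} is not diagonally dominant, but it satisfies \eqref{D}. Its first
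nine rows are strictly dominant. The last row misses dominance by $0.1$, and all its off-diagonal entries
have modulus at least $1$. Hence Theorem \ref{th2} applies to that matrix with $X=I$. The other two
examples of \cite{ZS17} are strictly diagonally dominant.
\end{rmk}

\section{Further work}

The accuracy of the sequences was raised as a problem in \cite{ZS17}. Theorem \ref{th3}, applied to
$X^{-1}AX$, determines their limits in the setting of Theorem \ref{th2}. They are the reciprocals of the
Brauer and Ger\v{s}gorin column bounds for $\rho(X^{-1}A^{-1}X)$. Example \ref{ex2} shows that both limits
can be smaller than $\tau(A)$. We leave open how to choose $X$, subject to \eqref{D}, so as to make them
largest.

\end{document}
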